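# THE COMPOUND DECISION PROBLEM FOR KNOWN QUANTUM STATES: COLLECTIVE AND LOCAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Hannan and Robbins [1], following Robbins [2], showed that a statistician who decides $n$ times between two known distributions can do nearly as well as one who is told how often each occurs. His total excess loss, or regret, is $O(\sqrt n)$, and is bounded under smoothness conditions [3]. The comparison with invariant rules has been sharpened in [4], [5], [6]. The procedure of [1] uses every observation twice, to estimate the proportion and to decide its own case. For quantum systems these two uses conflict: the best measurement depends on the proportion, and a measurement made to learn the proportion alters the system.

We show that a joint measurement of the systems resolves the conflict, and that measuring them separately can be worse by an unbounded factor. For finitely many linearly independent states and finitely many actions, a collective decision function has regret $O(\sqrt n)$, and bounded regret under a Lipschitz condition (Theorem 1). For two nonorthogonal states the simple and invariant envelopes differ by $O(n^{-1/2})$ (Theorem 2). For two distinct nonorthogonal *pure* states at trace distance $s$, with unit losses, we find the exact asymptotic solution (Theorems 3 and 4). The minimax expected number of errors in excess of the invariant envelope is asymptotic to

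$$\frac1{4s^3}\quad\text{for unrestricted measurements},\qquad \frac{1-s^2}{4s^3}\,\log n\quad\text{for local measurements}.$$

Local measurements may be adaptive, and may return to a system any finite number of times. Under an algebraic condition met by three qubit states, and with the proportions confined to a fixed neighborhood, the contrast is between bounded regret and regret of order $\sqrt n$ (Theorem 5).

The nearest quantum work known to us is the following. Guţă and Kotłowski [7] consume a labelled training set to classify one further qubit. Llorens, Sentís and Muñoz-Tapia [8] maximize the probability of locating all of a known number of anomalous states. Lumbreras, Terekhov and Tomamichel [9] bound the regret of one pass of projective measurements over copies of one unknown pure state. That joint measurements can help on product states is known from [10]. They do not help in deciding between two pure states when all $n$ systems are in the same one [11].

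**2. Statement of the problem.** Let $\rho_0,\dots,\rho_{m-1}$ be known, linearly independent density operators on a separable Hilbert space. There are finitely many actions $d$, with losses $0\le L(j,d)\le1$. We receive $n$ systems in the state $\rho_{\boldsymbol\theta}=\rho_{\theta_1}\otimes\cdots\otimes\rho_{\theta_n}$, where $\boldsymbol\theta$ is arbitrary and unknown. A *decision function* $\mathbf T$ is a measurement with outcome $\mathbf d=(d_1,\dots,d_n)$, that is, a family of positive operators $T_{\mathbf d}$ with sum $1$. Its risk is

$$R(\mathbf T,\boldsymbol\theta)=\sum_{\mathbf d}\operatorname{tr}(\rho_{\boldsymbol\theta}T_{\mathbf d})\,\frac1n\sum_{i=1}^nL(\theta_i,d_i).\tag{2.1}$$

In the *two-state problem* $m=2$, the actions are $0$ and $1$, $L(1,0)=a>0$, $L(0,1)=b>0$, and correct decisions cost nothing. Diagonal $\rho_0,\rho_1$ give the problem of [1] for discrete distributions.

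We call $\mathbf T$ *local* if it is produced by a finite tree of operations, each acting on one system and chosen in the light of all earlier outcomes. This is the class usually called LOCC. Formally, each node carries a product $E_1\otimes\cdots\otimes E_n$ of positive operators, whose expectation is the probability of reaching it. At the root every $E_i=1$. The children of a node arise by writing one factor as a finite sum of positive operators, and each leaf is labelled with a decision. No bound is placed on the size of the tree.

We call $\mathbf T$ *separable* if each $T_{\mathbf d}$ is a finite sum of tensor products of positive operators. Every local $\mathbf T$ is separable.

Constants $C$, $\kappa>0$, and those implied by $O(\cdot)$ never depend on $n$, $\boldsymbol\theta$ or $\mathbf T$.

**3. Simple decision functions.** Let $\mathcal P$ be the simplex of probability vectors on the $m$ states, and $\bar\theta\in\mathcal P$ the vector of proportions in $\boldsymbol\theta$. When $m=2$ we identify $p$ with $p_1$. A *simple* decision function applies one measurement $t=(t_d)$ to every system. Its risk is $B(t,\bar\theta)$, where

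$$B(t,p)=\sum_jp_jr_j(t),\qquad r_j(t)=\sum_dL(j,d)\operatorname{tr}\rho_jt_d .$$

Put $\phi(p)=\min_tB(t,p)$, a concave function. The minimum is attained by weak compactness. Choose a minimizer $t_p$ measurably and write $r(p)=(r_j(t_p))_j$. Since $p'\cdot r(p')\le p'\cdot r(p)$,

$$B(t_{p'},p)-\phi(p)=p\cdot[r(p')-r(p)]\le|p'-p|\,|r(p')-r(p)|.\tag{3.1}$$

For this choice of $t_p$, we call $K\subset\mathcal P$ *regular* if $|r(p')-r(p)|\le C|p'-p|$ for all $p\in K$ and $p'\in\mathcal P$.

For two actions put $\Gamma_p=\sum_jp_j[L(j,0)-L(j,1)]\rho_j$. Helstrom's solution [12] takes action $1$ on the positive spectral subspace of $\Gamma_p$, and

$$\begin{aligned}2\phi(p)&=\sum_jp_j[L(j,0)+L(j,1)]-\|\Gamma_p\|_1,\\ 2[B(t,p)-\phi(p)]&=\|\Gamma_p\|_1-\operatorname{tr}\Gamma_p(t_1-t_0).\end{aligned}\tag{3.2}$$

In finite dimension the spectral projection is smooth wherever $\Gamma_p$ is invertible. Any compact set of such $p$ is therefore regular.

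We define the *regret* as a total over the $n$ components,

$$D(\mathbf T,\boldsymbol\theta)=n[R(\mathbf T,\boldsymbol\theta)-\phi(\bar\theta)].$$

For lower bounds we follow the usual course of making the $\theta_i$ independent with law $p$. Each system is then in the state $\bar\rho_p=\sum p_j\rho_j$, and

$$E_pD=G(p)+n[\phi(p)-E_p\phi(\bar\theta)],\qquad G(p)=n[E_pR-\phi(p)].\tag{3.3}$$

The second term is nonnegative by concavity. So is $G(p)$, because the $i$th decision, with the other systems in the state $\bar\rho_p$, is a measurement of system $i$ alone.

**4. Estimation of proportions with little disturbance.** By linear independence there are bounded self-adjoint operators dual to the $\rho_j$. Rescale them to two-outcome measurements and choose one of these at random. The outcome $x$ then has linearly independent laws under the $m$ states. Hence there is a function $h(x)\in\mathbb R^m$ whose mean under $\rho_j$ is the $j$th unit vector. After attaching an auxiliary system, we may suppose that the measurement consists of finitely many orthogonal projections $\Pi_x$.

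We do not observe the individual $x_i$. We observe only a noisy sum, a known device in quantum feedback and gentle measurement [13], [14]. Let $g_\sigma$ be the $N(0,\sigma^2I)$ density. The *weak measurement* of a set $A$ of systems has Kraus operators

$$K_y=\sum_{(x_j)_{j\in A}}g_\sigma\Big(y-\sum_{j\in A}h(x_j)\Big)^{1/2}\bigotimes_{j\in A}\Pi_{x_j},\qquad\int K_y^2\,dy=1 .$$

Its outcome is distributed as

$$Y_A=\sum_{j\in A}h(x_j)+\sigma\zeta,\tag{4.1}$$

where $x_j$ has law $\operatorname{tr}\rho_{\theta_j}\Pi_x$, $\zeta$ is standard normal, and all are independent.

Let $i\in A$. Tracing out the other systems and completing a square, we find that the unnormalized state of system $i$ after the outcome $y$ is

$$\sum_{x,x'}\Pi_x\rho_{\theta_i}\Pi_{x'}\;e^{-|h(x)-h(x')|^2/8\sigma^2}\;Eg_\sigma\Big(y-\frac{h(x)+h(x')}2-\sum_{j\in A,\,j\ne i}h(x_j)\Big).\tag{4.2}$$

Its integral $\tilde\rho_i$ over $y$ therefore satisfies

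$$\|\tilde\rho_i-\rho_{\theta_i}\|_1\le C\sigma^{-2}.\tag{4.3}$$

Formulas (4.1) to (4.3) hold for any finite projective measurement and any $h$.

**5. A collective decision function.** Assign each system by a fair coin to $A$ or to its complement, and measure both sets weakly with $\sigma=\sqrt n$. Let $[u]$ denote the point of $\mathcal P$ nearest to $u$. Apply $t_p$ with $p=[2Y_A/n]$ to every system outside $A$. Treat the systems in $A$ in the same way, using the estimate from the complement. Call this decision function $\mathbf T^*$.

Let $\xi_j$ be independent fair variables with values $0,1$, and put

$$U=\frac2n\Big(\sum_{j=1}^n\xi_jh(x_j)+\sqrt n\,\zeta\Big),\qquad F(u)=r([u])-r(\bar\theta).$$

Then $E|U-\bar\theta|^2\le C/n$. Let $U_i$ be $U$ with the $i$th term omitted. Given the division into two sets, the estimate used on system $i$ is independent of that system. By (4.3),

$$D(\mathbf T^*,\boldsymbol\theta)\le C+\sum_iEF_{\theta_i}(U_i).$$

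Given the $\xi_j$ and $x_j$, the vectors $U_i$ and $U$ are normal with covariance $4I/n$, and their means differ by $O(1/n)$. The $\chi^2$ divergence of their laws is thus $O(1/n)$. By the Schwarz inequality,

$$|EF_j(U_i)-EF_j(U)|\le Cn^{-1/2}\big(E|F(U)|^2\big)^{1/2}.$$

Also $\bar\theta\cdot F(U)\le|U-\bar\theta|\,|F(U)|$ by (3.1). Hence

$$D(\mathbf T^*,\boldsymbol\theta)\le C+C\big(nE|F(U)|^2\big)^{1/2}.\tag{5.1}$$

Now $F$ is bounded, and $|F(U)|\le C|U-\bar\theta|$ when $\bar\theta$ lies in a regular set. This gives

THEOREM 1. *For finitely many linearly independent states and finitely many actions, $D(\mathbf T^*,\boldsymbol\theta)\le C\sqrt n$ for all $n$ and $\boldsymbol\theta$. If $K$ is regular, then $D(\mathbf T^*,\boldsymbol\theta)\le C_K$ whenever $\bar\theta\in K$.*

COROLLARY. *In the finite-dimensional two-state problem, $\min_{\mathbf T}\max_{\boldsymbol\theta}D$ has exact order $\sqrt n$ if the ranges of $\rho_0$ and $\rho_1$ share a nonzero vector. Otherwise it is bounded.*

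PROOF. We may suppose $W=a\rho_1+b\rho_0$ invertible. Then $\Gamma_p=W^{1/2}(p-Q)W^{1/2}$, where $Q=bW^{-1/2}\rho_0W^{-1/2}$ and $0\le Q\le1$. The ranges share a nonzero vector exactly when $Q$ has an eigenvalue $p\in(0,1)$. Since $d\Gamma_p/dp=W>0$, an eigenvalue of $\Gamma_p$ then crosses zero with positive speed. So $\phi$ has a corner at $p$, and the last term of (3.3) is at least $\kappa\sqrt n$.

Otherwise $Q$ is a projection, say of rank $k$. For every $p\in[0,1]$ the lowest $k$ eigenvalues of $\Gamma_p$ are nonpositive, the rest are nonnegative, and one of these groups contains no zero. The projection on the upper group is therefore optimal and smooth on $[0,1]$, so $[0,1]$ is regular. ∎

**6. Invariant and R-invariant decision functions.** Consider the two-state problem, in any dimension. Let $c=\|\rho_0^{1/2}\rho_1^{1/2}\|_1$ and $s=(1-c^2)^{1/2}$. We assume the states nonorthogonal, so that $0<c<1$.

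As in [1], $\mathbf T$ is *invariant* if permuting the systems permutes the decisions accordingly, and *R-invariant* if its risk depends only on $\bar\theta$. Let $\phi_n(\bar\theta)$ be the infimum of $R(\mathbf T,\boldsymbol\theta)$ over R-invariant $\mathbf T$. Then $0\le\phi_n\le\phi$, and both vanish at $0$ and $1$.

Let $1\le k\le n-1$, $p=k/n$ and $q=p(1-p)$. Let $\tau_k$ be the average of the states of $n-1$ systems over all arrangements of $k$ ones. When the risk is averaged over permutations of $\boldsymbol\theta$, each decision becomes a test of $\rho_1\otimes\tau_{k-1}$ against $\rho_0\otimes\tau_k$ with prior $p$. By (3.2),

$$2\phi_n(p)\ge ap+b(1-p)-\|ap\,\rho_1\otimes\tau_{k-1}-b(1-p)\,\rho_0\otimes\tau_k\|_1.\tag{6.1}$$

We need a counterpart of the lemma of [1] and [4] on symmetrized product measures. Two distinct pure states dominate no common nonzero positive operator, so we cannot argue from a shared component. We work with purifications instead.

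LEMMA. *There are finitely many pairs of vectors $\Psi_x,\Psi_x'$ in an enlarged space such that $\tau_{k-1}$ and $\tau_k$ are the partial traces of $\sum\Psi_x\Psi_x^*$ and $\sum\Psi_x'\Psi_x'^*$, and such that, with*

$$M_x=p\|\Psi_x\|^2+(1-p)\|\Psi_x'\|^2,\qquad\mu_x=\langle\Psi_x',\Psi_x\rangle,\qquad\Lambda=\sum|\mu_x|^2/M_x,$$

*we have* (a) $1-\Lambda\le2s^2/(c^2n)$, *and* (b) $1-\Lambda\le s^2/(4c^2nq)+O(n^{-3/2})$ *uniformly for $q\ge1/8$.*

PROOF. By Uhlmann's theorem [15], $\rho_0$ and $\rho_1$ have purifications with $\langle\psi_0,\psi_1\rangle=c$. Attach a label with orthonormal basis $e_0,e_1$. Define orthonormal vectors $\xi_0,\xi_1,\chi_0,\chi_1$ by

$$\xi_j=\psi_j\otimes e_j,\qquad\psi_{1-j}\otimes e_j=c\,\xi_j+s\,\chi_j .$$

Write $|n_0,n_1,l_0,l_1\rangle$ for the normalized symmetric tensor with these numbers of the four factors. The vectors

$$\Psi=|n-k,k-1,0,0\rangle,\qquad\Psi'=|n-k-1,k,0,0\rangle$$

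purify $\tau_{k-1}$ and $\tau_k$.

Let $J$ be the sum of $e_1e_0^*$ over the $n-1$ labels. It is a combination of the four moves $\xi_0\to\xi_1$, $\xi_0\to\chi_1$, $\chi_0\to\xi_1$, $\chi_0\to\chi_1$, with coefficients $c,s,s,-c$. A move takes one unit from an entry of size $i$ to an entry of size $j$, and multiplies by $\sqrt{i(j+1)}$. Let $H$ be the compression of $J+J^*$ to label strings with $k-1$ or $k$ ones. With $\lambda=cn\sqrt q$,

$$\begin{aligned}H\Psi&=\lambda\Psi'+f',& f'&=s\sqrt{n-k}\;|n-k-1,k-1,0,1\rangle,\\H\Psi'&=\lambda\Psi+f,& f&=s\sqrt k\;|n-k-1,k-1,1,0\rangle.\end{aligned}\tag{6.2}$$

Let $\Psi_x,\Psi_x'$ be the components of $\Psi,\Psi'$ in the eigenspace of $H$ for the eigenvalue $x$, omitting any $x$ with $M_x=0$. Since $H$ acts on the labels alone, the partial traces are as stated. We have $\sum M_x=1$ and, by (6.2),

$$\sum x\mu_x=\lambda,\qquad\sum x^2M_x=\lambda^2+2s^2nq .$$

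The Schwarz inequality gives $\Lambda\ge\lambda^2/(\lambda^2+2s^2nq)$, which implies (a).

For (b), let $V=\operatorname{sign}H$, with $\operatorname{sign}0=1$. Then $\Lambda\ge(\sum|\mu_x|)^2\ge|\langle\Psi',V\Psi\rangle|^2$, so $1-\Lambda\le\|V\Psi-\Psi'\|^2$. From (6.2),

$$(|H|+\lambda)(V\Psi-\Psi')=f'-Vf.\tag{6.3}$$

Let $q\ge1/8$, so that $\lambda$ has order $n$. On a basis tensor with entries within $O(1)$ of $(n-k,k,0,0)$, the move $\xi_0\to\xi_1$ contributes the coefficient $\lambda+O(1)$, and the other moves contribute $O(\sqrt n)$. The same holds for the reverse moves. As $\|J\|\le n$, both $J^*J$ and $JJ^*$ multiply such a tensor by $\lambda^2$, up to an error of norm $O(n^{3/2})$. Since $\big||x|-\lambda\big|\le|x^2-\lambda^2|/\lambda$, it follows that

$$\|(|H|-\lambda)f\|+\|(|H|-\lambda)f'\|=O(n).\tag{6.4}$$

Hence $Vf=Hf/\lambda+O(1)$. Only the move $\chi_0\to\chi_1$ contributes to $\langle f',Hf\rangle$, which is therefore $O(n)$. Thus $\|f'-Vf\|^2=s^2n+O(\sqrt n)$. Finally, (6.3) and (6.4) give $V\Psi-\Psi'=(f'-Vf)/2\lambda+O(1/n)$. This proves (b). ∎

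For any two vectors,

$$\|\xi\xi^*-\xi'\xi'^*\|_1^2=(\|\xi\|^2+\|\xi'\|^2)^2-4|\langle\xi,\xi'\rangle|^2.\tag{6.5}$$

Put $\delta_x=\|\Psi_x\|^2-\|\Psi_x'\|^2$ and $\omega_x=\|\Psi_x\|^2\|\Psi_x'\|^2-|\mu_x|^2\ge0$. Because $\sum\delta_x=0$, we have $1-\Lambda=\sum(q\delta_x^2+\omega_x)/M_x$. Using (6.5) and $4q\le1$,

$$\|\tau_{k-1}-\tau_k\|_1^2\le\Big(\sum(\delta_x^2+4\omega_x)^{1/2}\Big)^2\le\frac{1-\Lambda}q\le\frac{2s^2}{c^2nq}.\tag{6.6}$$

Replacing one of the two $\tau$'s in (6.1) by the other gives $2(\phi-\phi_n)\le\min(p,1-p)\|\tau_{k-1}-\tau_k\|_1$. Since $\min(p,1-p)\le\sqrt q$, we obtain

THEOREM 2. *In the two-state problem with nonorthogonal states, in any dimension and for every $\boldsymbol\theta$,*

$$0\le\phi(\bar\theta)-\phi_n(\bar\theta)\le\frac s{c\sqrt{2n}}.$$

More is true for pure states with $a=b=1$. Then $\phi=(1-N)/2$, where $N=(1-4qc^2)^{1/2}\ge s$. By (6.5) the norm in (6.1) is at most

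$$\sum(M_x^2-4qc^2|\mu_x|^2)^{1/2}\le(1-4qc^2\Lambda)^{1/2}\le N+2qc^2(1-\Lambda)/N .$$

Using (a) for $q\le1/8$ and (b) otherwise, we find, uniformly in $p$,

$$n[\phi(p)-\phi_n(p)]\le\frac{s^2}{4N}+o(1)\le\frac s4+o(1).\tag{6.7}$$

**7. Minimax solutions for two pure states.** In this section and the next, $\rho_0$ and $\rho_1$ are pure, $0<c<1$, and $a=b=1$. Thus $nR$ is the expected number of errors. We may work in the span of the two states. Put $\epsilon_i=2\theta_i-1$, code the decisions as $d_i=\pm1$, and use $u=2p-1$ in place of $p$. In terms of the Pauli matrices $\mathsf X,\mathsf Z$,

$$\rho_{\theta_i}=\tfrac12(1+c\,\mathsf X+\epsilon_is\,\mathsf Z).$$

For real $u$ and $\alpha$ define

$$N(u)=(s^2+c^2u^2)^{1/2},\qquad\alpha(u)=\arctan(cu/s),\qquad A(\alpha)=\mathsf X\sin\alpha+\mathsf Z\cos\alpha .$$

We write $N$ for $N(u)$. Then $\alpha'(u)=cs/N^2$, $\Gamma_u=\frac12[u+NA(\alpha(u))]$ and $\phi=(1-N)/2$. The rule that measures $A(\alpha)$ and reports the outcome has risk

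$$B(\alpha,u)=\tfrac12(1-uc\sin\alpha-s\cos\alpha)=\phi(u)+\tfrac12N\,[1-\cos(\alpha-\alpha(u))].\tag{7.1}$$

For $v\in[-1,1]$, the means of $A(\alpha(v))$ and $A(\alpha(v)+\pi/2)$ on system $i$ are

$$z_i=\frac{c^2v+s^2\epsilon_i}{N(v)},\qquad w_i=\frac{cs(1-\epsilon_iv)}{N(v)},\qquad z_i^2+w_i^2=1.\tag{7.2}$$

THEOREM 3. *For two distinct nonorthogonal pure states and unit losses, as $n\to\infty$,*

$$\min_{\mathbf T}\max_{\boldsymbol\theta}D(\mathbf T,\boldsymbol\theta)\to\frac{1-s^4}{4s^3},\qquad\max_{\boldsymbol\theta}n[\phi(\bar\theta)-\phi_n(\bar\theta)]\to\frac s4,$$

$$\min_{\mathbf T}\max_{\boldsymbol\theta}n[R(\mathbf T,\boldsymbol\theta)-\phi_n(\bar\theta)]\to\frac1{4s^3}.$$

*One sequence of invariant decision functions attains the first and third limits.*

PROOF. *A family of decision functions.* Fix $v\in[-1,1]$ and a constant $\gamma$. Measure all the systems weakly, using the eigenprojections of $A(\alpha(v))$, with $h(x)=x=\pm1$ and $\sigma^2=n^{9/10}$. From the outcome $Y$ form

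$$\hat u=\frac{N(v)Y/n-c^2v}{s^2},\qquad\hat\alpha=\alpha\big(v+\gamma(\hat u-v)\big).$$

Then measure $A(\hat\alpha)$ on each system and report the outcome.

Let $u$ be the mean of the $\epsilon_i$. By (4.1) and (7.2), $E\hat u=u$, $E(\hat u-u)^4=O(n^{-2})$, and

$$\begin{aligned}n\operatorname{Var}\hat u&=\frac{c^2(1-u^2)}{s^2}+O(|u-v|+n^{-1/10}),\\ \frac1n\sum\epsilon_iw_iz_i&=\frac{cs^3(1-u^2)}{N^2}+O(|u-v|).\end{aligned}\tag{7.3}$$

Put $\beta=\hat\alpha-\alpha(v)$. Let $\beta_i$ be its value when $x_i$ is replaced by $0$ in (4.1), so that $\beta_i$ is independent of $x_i$. In the decomposition

$$A(\hat\alpha)=A(\alpha(v))\cos\beta+A(\alpha(v)+\pi/2)\sin\beta,$$

the first term is diagonal in the measured basis and the second is off-diagonal. So (4.2) gives exactly

$$Ed_i=E[x_i\cos\beta]+e^{-1/2\sigma^2}w_i\,E\sin\beta_i .$$

Let $\varrho=|\hat u-v|+1/n$. Both $\beta$ and $\beta_i$ are $O(\varrho)$, and

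$$\beta-\beta_i=\frac{x_i}n\Big(\frac{\gamma c}{sN(v)}+O(\varrho)\Big).$$

Since $E[(x_i-z_i)\cos\beta_i]=0$ and $\sigma^2\le n$, it follows that

$$Ed_i=E[z_i\cos\beta+w_i\sin\beta]-\frac{\gamma c\,w_iz_i}{sN(v)\,n}+O(\sigma^{-2}E\varrho).$$

Summing the error probabilities $(1-\epsilon_iEd_i)/2$, we get

$$nR=nEB(\hat\alpha,u)+\frac{\gamma c}{2sN(v)}\cdot\frac1n\sum\epsilon_iw_iz_i+O(n^{1/10}E\varrho).$$

Suppose that $\gamma=1$ or $v=u$. Then $\hat\alpha=\alpha(u+\gamma(\hat u-u))$. By (7.1), (7.3) and $1-\cos x\le x^2/2$,

$$D\le(\gamma^2c^4+2\gamma c^2s^2)\,\frac{1-u^2}{4N^3}+O(n^{-1/10}+n^{1/10}|u-v|).\tag{7.4}$$

*Known proportion.* Take $v=u$ and $\gamma=-s^2/c^2$. The decision function is invariant, so uniformly in $u$,

$$n[\phi(u)-\phi_n(u)]\ge\frac{s^4(1-u^2)}{4N^3}-o(1).\tag{7.5}$$

Taking $u$ near $0$ and using (6.7), we obtain the second limit.

*Unknown proportion.* Choose a random pilot set of $l=\lfloor n^{2/5}\rfloor$ systems. Measure it weakly, using the eigenprojections of $\mathsf Z$, with $h(x)=x/s$ and $\sigma=n^{1/4}$. Let $v$ be the outcome divided by $l$ and truncated to $[-1,1]$. Apply the procedure above, with this $v$ and $\gamma=1$, to the other $n-l$ systems. Finally measure $A(\hat\alpha)$ on the pilot systems too.

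Let $u'$ be the mean sign outside the pilot set. Then $Eu'=u$, $|u'-u|=O(l/n)$ and $E|v-u'|=O(n^{-3/20})$. Note that $c^4+2c^2s^2=1-s^4$ and $N\ge s$. By (7.4) and the concavity of $\phi$, the expected number of errors outside the pilot set is at most

$$(n-l)\phi(u)+\frac{1-s^4}{4s^3}+o(1).$$

If the pilot systems were measured at the fixed angle $\alpha(u)$, they would contribute $l\phi(u)+O(ln^{-1/2})$ errors, by (4.3). Using $\hat\alpha$ changes this by at most $lE|\hat\alpha-\alpha(u)|=O(ln^{-1/2})=o(1)$. This proves the upper bound in the first limit. Adding (6.7) proves it in the third.

*Lower bounds.* Let $\mathbf T$ be arbitrary and let the $\epsilon_i$ be independent with mean $u$. Put $M=\sum_{\mathbf d}d_iT_{\mathbf d}$, so that $M^2\le1$. Let $S=A(\alpha(u))$ act on system $i$, and let $\omega=\bar\rho_u^{\otimes(n-1)}$ be the state of the others. Since $S=\operatorname{sign}\Gamma_u$, the contribution of system $i$ to $G(u)$ is

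$$\tfrac12\big(\|\Gamma_u\|_1-\operatorname{tr}[(\Gamma_u\otimes\omega)M]\big)\ge\tfrac14\operatorname{tr}\big[(|\Gamma_u|\otimes\omega)(M-S)^2\big].$$

Expand $M$ in the Pauli basis of system $i$, and let $M'$ be the coefficient of $\mathsf X$. As $|\Gamma_u|\ge(N-|u|)/2$, the right side is at least

$$\tfrac14(N-|u|)\operatorname{tr}\big[\omega\,(M'-\sin\alpha(u))^2\big].\tag{7.6}$$

The trace is the mean squared error of an estimator of $g(u)=\sin\alpha(u)$, namely the outcome of measuring $M'$.

We use two known inequalities. First, any measurement of $n-1$ copies of a qubit with Bloch vector $r(u)$ has Fisher information

$$I(u)\le(n-1)\big[\,|r'|^2+(r\cdot r')^2/(1-|r|^2)\big]$$

([12], [16]). Here $r=(c,0,su)$, and the bound is $(n-1)s^2/(1-u^2)$. Second, let $\nu$ be a continuously differentiable prior density on $[-\delta,\delta]$ that vanishes at the ends and has $\int\nu'^2/\nu<\infty$. The van Trees inequality [17] bounds the integrated mean squared error below by

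$$\Big(\int g'\nu\Big)^2\Big/\Big(\int I\nu+\int\nu'^2/\nu\Big).$$

Sum (7.6) over $i$, and let $n\to\infty$ and then $\delta\to0$. Since $g'(0)=c/s$, the resulting lower bound for $\int G\nu$ tends to $c^2/4s^3$.

The last term of (3.3) tends uniformly to $-\frac12(1-u^2)\phi''(u)=c^2s^2(1-u^2)/4N^3$. The lower bound in the first limit follows, because $c^2(1+s^2)=1-s^4$. Under the same prior, (7.5) adds $s/4$ in the limit, which gives the third. ∎

In the language of [1], the least $\varepsilon$ for which some decision function is $\varepsilon$-uniformly best, relative to the R-invariant ones, is asymptotic to $1/(4s^3n)$.

**8. Local decision functions.** Logarithmic regret is familiar in sequential problems where each step supplies one new observation [9], [18]. A local decision function has more freedom. It may draw a little information from every system, revise its estimate, and repeat before completing any measurement. We show that this does not improve even the leading constant.

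THEOREM 4. *For two distinct nonorthogonal pure states and unit losses,*

$$\inf_{\mathbf T\ \mathrm{local}}\max_{\boldsymbol\theta}D(\mathbf T,\boldsymbol\theta)=\Big(\frac{1-s^2}{4s^3}+o(1)\Big)\log n .$$

*The same holds with $\phi_n$ in place of $\phi$. The constant is attained by measuring each system once.*

PROOF. By (6.7) it suffices to treat $\phi$.

*Upper bound.* Number the systems in random order, and put $v_0=0$. At step $i$ measure $A(\alpha(v_{i-1}))$ and report the outcome $d_i$. Let

$$\xi_i=[N(v_{i-1})d_i-c^2v_{i-1}]/s^2,$$

and let $v_i$ be the mean of $\xi_1,\dots,\xi_i$, truncated to $[-1,1]$.

Given the order, the $\xi_i-\epsilon_i$ are bounded martingale differences with conditional variances $c^2(1-\epsilon_iv_{i-1})^2/s^2$, by (7.2). The $\epsilon_i$ are sampled without replacement from a population with mean $u$. Hence $E(v_i-u)^4=O(i^{-2})$, and then

$$E(v_i-u)^2\le\frac{1-u^2}i\Big(\frac{c^2}{s^2}+1\Big)+O(i^{-3/2})=\frac{1-u^2}{s^2i}+O(i^{-3/2}).$$

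Let $u_i$ be the mean of the remaining $n-i$ signs. Then $Eu_i=u$ and $\operatorname{Var}u_i\le i/[(n-1)(n-i)]$. By (7.1), the error probability at step $i+1$ is

$$\begin{aligned}EB(\alpha(v_i),u_i)&=EB(\alpha(v_i),u)-\tfrac c2E\big[(u_i-u)(\sin\alpha(v_i)-\sin\alpha(u))\big]\\&\le\phi(u)+\frac{c^2(1-u^2)}{4N^3i}+O\big(i^{-3/2}+[n(n-i)]^{-1/2}\big).\end{aligned}$$

Summing gives $D\le(c^2/4s^3)\log n+O(1)$.

*Lower bound.* We may confine attention to local $\mathbf T$ with $\max D\le C\log n$. Discard nodes whose operator is zero, and add trivial steps so that all leaves have the same depth. Let $\eta$ have density $\nu$ proportional to $(\delta^2-\eta^2)^5$ on $(-\delta,\delta)$, so that $\nu'/\nu$ has a finite fourth moment. Given $\eta$, let the $\epsilon_i$ be independent with mean $u=\tanh\eta$. Constants may now depend on $\delta$. By (3.3), $\bar G=\int G\,\nu\,d\eta$ is at most $\max D$.

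Let $\psi_0,\psi_1$ be the state vectors, with inner product $c$. At a node with operator $\bigotimes E_i$, put $E_i^{jl}=\langle\psi_j,E_i\psi_l\rangle$ and

$$\pi_i=\frac{e^\eta E_i^{11}-e^{-\eta}E_i^{00}}{e^\eta E_i^{11}+e^{-\eta}E_i^{00}},\qquad y_i=\frac{2\operatorname{Re}E_i^{01}}{e^\eta E_i^{11}+e^{-\eta}E_i^{00}} .$$

The probability $P_\eta$ of the node is the product of the $n$ denominators, divided by $(2\cosh\eta)^n$. The numerators are linear in $E_i$. Hence, given $\eta$, both $\pi_i$ and $y_i$ are martingales along the tree. They start at $u$ and $y^0=c(1-u^2)^{1/2}$. Moreover $\pi_i$ is the conditional mean of $\epsilon_i$, $\pi_i^2+y_i^2\le1$, and $(y^0)^2+N^2=1$. Differentiation gives

$$\partial_\eta\pi_i=1-\pi_i^2,\qquad\partial_\eta y_i=-\pi_iy_i,\qquad\partial_\eta\log P_\eta=\sum_i(\pi_i-u).\tag{8.1}$$

We shall see that motion of the $y_i$ is charged to the regret, while motion of the $\pi_i$ measures the information gained about $\eta$.

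Evaluate the variables at the leaf. Since $E_\eta y_i=y^0$,

$$\begin{aligned}G(u)&=\tfrac12\sum_iE_\eta(N-d_i\pi_i)=\frac1{2N}\sum_iE_\eta(1-y^0y_i-Nd_i\pi_i)\\&\ge\tfrac14\sum_iE_\eta\big[(y_i-y^0)^2+(d_i\pi_i-N)^2\big].\end{aligned}\tag{8.2}$$

From now on $E$ includes the average over $\eta$. At step $k$ one system is acted on. Denote its variables before and after the step by $\pi^-,y^-$ and $\pi^+,y^+$, and their increments by $\Delta\pi_k,\Delta y_k$. Let $e_k$ be the largest value of $|y_i-y^0|$ for that system up to and including step $k$. Define

$$I_k=1+\sum_{j\le k}(\Delta\pi_j)^2,\qquad\ell_k=\frac{\nu'}\nu+\sum_{j\le k}\Delta\pi_j,\qquad\mathcal L=E\sum_k\frac{(\Delta\pi_k)^2}{I_k}.$$

By (8.1), $\ell_k=\partial_\eta\log(\nu P_\eta)$ at depth $k$. We need five estimates.

(i) Let $F(y)=(1-y^2)^{1/2}$. Since $d_i\pi_i\le F(y_i)$, we have $2\bar G\ge\sum_iE[F(y^0)-F(y_i)]$. For $|y^-|<1$,

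$$F(y^-)+F'(y^-)\Delta y_k-F(y^+)=\frac{(\Delta y_k)^2}{F(y^-)\,[1-y^-y^++F(y^-)F(y^+)]},$$

while $|y^-|=1$ forces $\Delta y_k=0$. By concavity $F(y^\pm)\le N+Ce_k$, so the denominator is at most $2N^3+Ce_k$. Let $N_*$ be the maximum of $N$ on the support of $\nu$. Telescoping and using the martingale property,

$$E\sum_k\frac{(\Delta y_k)^2}{2N_*^3+Ce_k}\le2\bar G.\tag{8.3}$$

(ii) By (8.2), $E\sum_k(\Delta y_k)^2\le4\bar G$. Fix a system $i$. Given the history through any step, the sum of the squared increments of $\pi_i$ from that step on has mean at most $4+1$. Write the running maximum of $(y_i-y^0)^2$ as the sum of its increments, and interchange the summations. With Doob's inequality and (8.2), this gives

$$E\sum_ke_k^2(\Delta\pi_k)^2\le5\sum_iE\max(y_i-y^0)^2\le80\,\bar G.\tag{8.4}$$

(iii) We have $(\Delta\pi_k)^2/I_k^2\le1/I_{k-1}-1/I_k$. Also, the steps with $2^j\le I_k<2^{j+1}$ have $\sum(\Delta\pi_k)^2\le2^{j+1}$. Burkholder's inequality [19] states that $E\max M_k^4\le CE\big(\sum(\Delta M_k)^2\big)^2$ for a martingale starting at zero. Apply it to $\ell_k-\ell_0$, stopped when $I_k$ first reaches $2^{j+1}$. It shows that the maximum of $\ell_k^4$ over these steps has mean $O(4^j)$. Summing over $j$,

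$$\sum_k\frac{(\Delta\pi_k)^2}{I_k^2}\le1,\qquad E\sum_k\frac{(\Delta\pi_k)^2\ell_k^4}{I_k^4}\le C.\tag{8.5}$$

(iv) The sums $\sum(\Delta\pi_k)^2/I_k$ and $\sum(\Delta\pi_k)^2/I_{k-1}$ differ by at most $4$. Summation by parts and the martingale property therefore give

$$E\sum_k\frac{(\Delta\pi_k)^2\ell_k^2}{I_k^2}\le E\sum_k\ell_k^2\Big(\frac1{I_{k-1}}-\frac1{I_k}\Big)\le E\ell_0^2+E\sum_k\frac{\ell_k^2-\ell_{k-1}^2}{I_{k-1}}\le\mathcal L+C.\tag{8.6}$$

(v) Let $I$ be the final value of $I_k$. Its logarithm lies between the two sums in (iv), so $\mathcal L=E\log I+O(1)$. Also $EI\le n+1$.

For the other direction put $V=\sum_i(\pi_i-u)^2$. Since $N-|u|$ is bounded away from zero and $\bar G=O(\log n)$, (8.2) shows that $V\ge\kappa n$ at the leaf with probability $1-o(1)$. Stop when $I_k$ first exceeds $n/\log n$, or at the leaf if it never does. The stopped value of $V$ has mean at most $n/\log n+4$. By Markov's inequality, $\Pr(I\le n/\log n)=o(1)$. Hence

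$$\mathcal L=(1+o(1))\log n.\tag{8.7}$$

Now put $\Phi_k=-\Delta y_k\Delta\pi_k/I_k$, a smooth function of $\eta$ at each node of depth $k$. Integration by parts in $\eta$ gives

$$E\sum_k\partial_\eta\Phi_k=E\sum_k\frac{\Delta y_k\,\Delta\pi_k\,\ell_k}{I_k}.\tag{8.8}$$

By (8.1), $\partial_\eta\Delta y_k=-y^-\Delta\pi_k-\pi^+\Delta y_k$, $|\partial_\eta\Delta\pi_k|\le2|\Delta\pi_k|$ and $|\partial_\eta I_k|\le4I_k$. Let $y_*$ be the minimum of $y^0$ on the support of $\nu$. Then

$$\partial_\eta\Phi_k\ge\big[(y_*-e_k)(\Delta\pi_k)^2-7|\Delta y_k\Delta\pi_k|\big]/I_k .$$

By (ii), (8.5) and the Schwarz inequality, the left side of (8.8) is at least $y_*\mathcal L-C\bar G^{1/2}$. By (8.3), the square of the right side is at most

$$2\bar G\cdot E\sum_k(2N_*^3+Ce_k)\frac{(\Delta\pi_k)^2\ell_k^2}{I_k^2}\le2\bar G\,\big(2N_*^3\mathcal L+C+C\bar G^{1/2}\big).$$

Here the first part was bounded by (8.6), and the part containing $e_k$ by (8.4), (8.5) and the Schwarz inequality. With (8.7) and $\bar G=O(\log n)$, we conclude that

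$$\bar G\ge(1-o(1))\,\frac{y_*^2}{4N_*^3}\,\log n .$$

As $\delta\to0$, $y_*\to c$ and $N_*\to s$. ∎

**9. Separable decision functions.** In the last two sections the best measurement was itself informative about the proportion. With more states, the proportions may change in a direction that alters the best measurement and that this measurement cannot detect. Theorem 1 is unaffected by this, but the cost of measuring separately becomes a power of $n$.

THEOREM 5. *Let the dimension be finite and let there be two actions. Let $p^0$ be interior to $\mathcal P$, let $K$ be a compact neighborhood of $p^0$ on which $\Gamma_p$ is invertible, and let $S=\operatorname{sign}\Gamma_{p^0}$. Suppose there is a vector $v$ with $\sum v_j=0$ such that*

$$\Delta=\sum v_j\rho_j\ \text{ anticommutes with }S,\qquad\Gamma'=\sum v_j[L(j,0)-L(j,1)]\rho_j\ \text{ does not commute with }S.$$

*Then $\inf_{\mathbf T}\max_{\bar\theta\in K}D$ is bounded above when $\mathbf T$ is unrestricted. It has exact order $\sqrt n$ when $\mathbf T$ is required to be separable, and also when $\mathbf T$ is required to be local.*

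PROOF. The first assertion is Theorem 1. For a local upper bound, observe $x$ of Section 4 on $\lceil\sqrt n\rceil$ randomly chosen systems. Let $\hat p$ be the point of $\mathcal P$ nearest to the mean of the $h(x_i)$, and apply $t_{\hat p}$ to the rest. Since $E|\hat p-\bar\theta|^2=O(n^{-1/2})$, (3.1) gives $D=O(\sqrt n)$ on $K$.

For the lower bound we combine the product decomposition used by Gill and Massar [20] with a testing argument of the kind used for uninformative actions in [18]. Index quantities at $p^0+uv$ by $u$, with $|u|$ small, and code the actions as $d=\pm1$. Put $W_d(u)=\frac12(|\Gamma_u|-d\,\Gamma_u)$, so that $B(t,u)-\phi(u)=\sum_d\operatorname{tr}t_dW_d(u)$. The operator $W_d(u)$ lies between two positive multiples of a spectral projection of $\Gamma_u$, and this projection is smooth in $u$. Hence

$$0\le W_d(u)\le C\,[W_d(0)+u^2].\tag{9.1}$$

Let $P_\pm=(1\pm S)/2$. By hypothesis $\Delta=P_+\Delta P_-+P_-\Delta P_+$. So, for any $Q\ge0$ and either $d$,

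$$(\operatorname{tr}Q\Delta)^2\le C\operatorname{tr}(QP_+)\operatorname{tr}(QP_-)\le C\operatorname{tr}(Q)\operatorname{tr}(QW_d(0)).\tag{9.2}$$

In an eigenbasis of $\Gamma_{p^0}$, with eigenvalues $\gamma_j$, the second derivative of $\|\Gamma_u\|_1$ at $0$ is

$$4\sum_{\gamma_j>0>\gamma_l}\frac{|\Gamma'_{jl}|^2}{\gamma_j-\gamma_l}.$$

It is positive by hypothesis, so

$$2\phi(0)-\phi(u)-\phi(-u)\ge\kappa u^2.\tag{9.3}$$

The state $\bar\rho_{p^0}$ is invertible because $\Gamma_{p^0}$ is. Refine a separable $\mathbf T$ so that each outcome has a product operator, and let $P_u$ be the law of the outcome. Write that operator as its $P_0$-probability times $\bigotimes Q_i$, where $\operatorname{tr}Q_i\bar\rho_{p^0}=1$. Then $\operatorname{tr}Q_i\le C$. Put

$$z_i=\operatorname{tr}Q_i\Delta,\qquad X_u=\sum_i\operatorname{tr}Q_iW_{d_i}(u).$$

We have $dP_u/dP_0=\prod(1+uz_i)$, and hence $E_0\sum z_i=0$. Also $G(0)=E_0X_0$ and

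$$G(u)=E_u\sum_i\frac{\operatorname{tr}Q_iW_{d_i}(u)}{1+uz_i}\ge\tfrac12E_uX_u .$$

By (9.2), the Kullback–Leibler divergence satisfies

$$-E_0\sum\log(1+uz_i)\le u^2E_0\sum z_i^2\le Cu^2G(0).$$

By Pinsker's inequality, $\|P_u-P_0\|_1\le C|u|\,G(0)^{1/2}$.

For each $i$, the operators $t^{(i)}_d=E_0[Q_i;\,d_i=d]$ form a measurement of one system, and $E_0X_u=\sum_i[B(t^{(i)},u)-\phi(u)]$. As $B$ is linear in the prior, (9.3) gives $E_0(X_u+X_{-u})\ge\kappa nu^2$. By (9.1), truncating $X_{\pm u}$ at $Cnu^2$ reduces it by at most $CX_0$. Changing the measure for the truncated variables, we obtain

$$2[G(u)+G(-u)]\ge\kappa nu^2-CG(0)-Cn|u|^3G(0)^{1/2}.$$

Take $u=n^{-1/4}$. Then one of $G(0)$, $G(u)$, $G(-u)$ is at least a fixed positive multiple of $\sqrt n$. Under each of the three priors, $\Pr(\bar\theta\notin K)$ is exponentially small, while $|D|\le n$. The lower bound now follows from (3.3). ∎

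As an example, take $\rho_0=\frac12(1+\mathsf Z)$, $\rho_1=\frac12(1+\mathsf X)$ and $\rho_2=\frac12(1-\mathsf X)$, and decide with unit losses whether $\theta_i=0$. Then

$$\Gamma_p=\tfrac12[\,1-2p_0+(p_1-p_2)\mathsf X-p_0\mathsf Z\,]$$

is invertible on $K=\{2/5\le p_0\le3/5\}$. With $p^0=(\frac12,\frac14,\frac14)$ and $v=(0,1,-1)$, we have $S=-\mathsf Z$ and $\Delta=\Gamma'=\mathsf X$, so Theorem 5 applies. The systems are unentangled, and the simple rule for known proportions measures them one at a time. Yet on $K$ only a nonseparable measurement can stay within a bounded number of errors of that rule without knowing the proportions.

The constants of Theorems 3 and 4 have been obtained only for pure states and equal losses. We have not determined whether separable decision functions can avoid the logarithm of Theorem 4.
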